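\documentclass[10pt,twocolumn,a4paper]{article}
\usepackage[a4paper,top=2.5cm,bottom=2.5cm,left=2cm,right=2cm,columnsep=0.75cm]{geometry}
\usepackage{times}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Bool}{\mathbb{B}}
\newcommand{\mset}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\nbr}{\mathrm{nbr}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\Hlt}{\mathrm{Hlt}}
\newcommand{\AGG}{\mathrm{AGG}}
\newcommand{\CMB}{\mathrm{CMB}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\pfp}{\mathrm{pfp}}
\newcommand{\step}{\mathrm{step}}
\newcommand{\muGML}{\ensuremath{\mu\mathrm{GML}}}
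\newcommand{\pGML}{\ensuremath{\mathrm{pGML}}}
\newcommand{\pLML}{\ensuremath{\mathrm{pLML}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}

\title{\bf On Logic and Precision in Converging\\ Recurrent Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recurrent graph neural network (RGNN) is converging if, on every input, its feature vectors reach a fixed point. Such networks are known to express the graded modal $\mu$-calculus (\muGML), but the construction uses counters that grow with the graph, and no exact logical characterisation is known. We give one for networks with finitely many feature vectors, which includes networks that compute with floats. Over undirected graphs of arbitrary degree, these networks express exactly the classifiers of modal logic with nested partial fixed points. The modalities are graded for floating-point networks, and are linear inequalities for ReLU networks with exact sum aggregation. The statement is not relative to any background logic, and it also holds for output-converging and for graded-bisimulation-invariant halting networks. In particular, every \muGML{} formula is expressed by a converging ReLU network all of whose features are $0$ or $1$. The main difficulty is that a vertex with bounded memory cannot tell when an inner fixed point has been reached. We overcome it with a protocol in which tentative leaders poll the graph and resign when their answers conflict. Over directed graphs the picture changes: some invariant halting network with Boolean features cannot be replaced by any converging network that uses fewer than $n/2-O(\log n)$ bits per vertex. These results settle, for finite-state networks, two questions of \citet{BV26}.
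\end{abstract}

\section{Introduction}\label{sec:intro}

A graph neural network (GNN) stores a feature vector at each vertex and updates it from the vectors of the neighbours. A recurrent GNN (RGNN) repeats one such update for as long as the input requires. In the original proposal of \citet{Scarselli09}, the result is read off once the feature vectors have settled. This is the most natural stopping rule, as it needs neither a global controller nor knowledge of the size of the graph.

What can be computed in this way? For GNNs of fixed depth, questions of this kind have precise answers in terms of modal logics \citep{Barcelo20,KL26}. For RGNNs, the yardstick so far has been the graded modal $\mu$-calculus (\muGML). \citet{Bollen25} compile \muGML{} into \emph{halting} RGNNs, which are stopped from outside as soon as all vertices signal that they are ready. \citet{BV26} show that over undirected graphs this outside help can be removed, so that \emph{converging} RGNNs express \muGML{} as well. They leave open how to characterise converging RGNNs by a logic without relativising to monadic second-order logic (MSO), and whether halting can be traded for convergence on directed graphs.

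There is a further gap. The networks obtained from \muGML{} in this way contain counters that grow with the input, so they leave the range of any fixed number format. The counters appear to be essential. To evaluate nested fixed points, a vertex must know when the inner iteration has finished everywhere, and it has no evident way of finding out other than to wait for longer and longer.

In this paper, we study \emph{finite-state} RGNNs, in which only finitely many feature vectors ever occur. Our main result is an exact characterisation: over undirected graphs, finite-state converging RGNNs express precisely the classifiers definable in modal logic with nested partial fixed points (Theorem~\ref{thm:main}). The same holds for output-converging RGNNs and for halting RGNNs that are invariant under graded bisimulation, so the three semantics coincide. No bound on the degree is assumed. It follows that the counters are not needed: \muGML{} is expressible by converging ReLU networks with features in $\{0,1\}$ (Corollary~\ref{cor:mu}).

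The core of the proof is that converging networks can simulate a global existential query, repeated any number of times, at the cost of a constant factor in memory (Proposition~\ref{prop:global}). Initially all vertices are leaders, and each leader answers a query by polling its own part of the graph. Answers that agree are correct. Answers that disagree break a symmetry between leaders, so that one of them can resign and restart the computation. This can happen only finitely often.

Our second result shows that undirectedness is essential. On directed graphs, a halting RGNN with Boolean features can express an invariant classifier for which every converging RGNN needs a linear number of bits per vertex (Theorem~\ref{thm:directed}). Thus the question about directed graphs has a negative answer for every sublinear precision.

We do not characterise RGNNs of unbounded precision, and we do not determine which MSO classifiers are expressible by RGNNs.

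Section~\ref{sec:prelim} fixes notation and defines the logic, and Section~\ref{sec:rgnn} defines the networks. The results are stated in Section~\ref{sec:main}. The two directions of the characterisation occupy Sections~\ref{sec:to-logic} and~\ref{sec:to-conv}, and the lower bound is proved in Section~\ref{sec:directed}. We close with related work in Section~\ref{sec:related} and open problems in Section~\ref{sec:discussion}.

\section{Preliminaries}\label{sec:prelim}

We write $\Bool=\{0,1\}$ and use $\mset{\cdots}$ for multisets. A finite multiset over a finite set $Q$ is identified with its vector of multiplicities $M\in\Nat^Q$.

\paragraph{Graphs.}
Fix a finite set $X$ of labels. A \emph{graph} $G=(V,E,\lambda)$ has a finite nonempty vertex set $V$, edges $E\subseteq V\times V$ and a labelling $\lambda:V\to X$. The \emph{neighbours} of $v$ form the set $\nbr(v)=\{u\mid (v,u)\in E\}$. The graph is \emph{undirected} if $E$ is symmetric. A \emph{vertex classifier} $f$ assigns to each graph $G$ a map $f(G):V\to\Bool$.

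A \emph{graded bisimulation} between two graphs is a relation $Z$ on their vertices such that, whenever $(v,v')\in Z$, the labels of $v$ and $v'$ agree and $Z$ contains a bijection from $\nbr(v)$ to $\nbr(v')$. A classifier is \emph{invariant} if it gives the same value to vertices related by a graded bisimulation.

\paragraph{Tests.}
A \emph{linear test} over a finite set $Q$ is a Boolean combination of conditions
\[
 \textstyle\sum_{q\in Q}a_q\,M(q)\ge k
\]
on $M\in\Nat^Q$, with integers $a_q$ and $k$. The test is \emph{graded} if every $a_q$ is $0$ or $1$. We call \emph{graded} and \emph{linear} the two \emph{kinds} of tests. The graded tests describe exactly those properties of $M$ that depend only on the multiplicities capped at some constant.

We use two closure properties. First, ``some element of $M$ lies in $P$'' is a graded test for every $P\subseteq Q$. Second, if $g:Q'\to Q$ is a map and $\tau$ is a test over $Q$, then ``the image of $M$ under $g$ satisfies $\tau$'' is a test over $Q'$ of the same kind: give $q'$ the coefficient $a_{g(q')}$.

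\paragraph{Partial fixed points.}
Our logic adds unrestricted iteration to modal logic.

\begin{definition}[\pLML{} and \pGML]\label{def:logic}
The formulas of \pLML{} are given by
\begin{align*}
 \varphi ::={}& P_a \mid Y \mid \neg\varphi \mid \varphi\wedge\varphi\\
 &\mid \langle a_1\#\varphi_1+\dots+a_r\#\varphi_r\ge k\rangle\\
 &\mid [\pfp\; Y_1,\dots,Y_m.\ \varphi_1,\dots,\varphi_m]_i ,
\end{align*}
where $a\in X$, the symbols $Y,Y_1,\dots,Y_m$ are set variables, $a_1,\dots,a_r,k$ are integers and $1\le i\le m$. The fragment \pGML{} allows only the modalities $\langle\#\varphi\ge k\rangle$.
\end{definition}

The atom $P_a$ holds at the vertices labelled $a$. At a vertex $v$, the term $\#\varphi$ denotes the number of neighbours of $v$ that satisfy $\varphi$. For the last construct, define \emph{stages} $\bar Y^t=(Y_1^t,\dots,Y_m^t)$. All sets in $\bar Y^0$ are empty, and $Y_j^{t+1}$ is the set of vertices that satisfy $\varphi_j$ when the variables are interpreted by $\bar Y^t$. The formula holds at $v$ if $v\in Y_i^t$ for all sufficiently large $t$. This reading of partial fixed points is due to \citet{Kreutzer02}. It imposes no positivity condition, and it is meaningful even if the stages oscillate.

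A formula without free variables defines a vertex classifier. On an undirected graph, its truth at $v$ depends only on the connected component of $v$. If $Y$ is positive in $\varphi$, then $[\pfp\,Y.\varphi]_1$ is the least fixed point of $\varphi$. Greatest fixed points are obtained by negation, so \muGML{} is a fragment of \pGML.

\section{Recurrent Graph Neural Networks}\label{sec:rgnn}

We use the model and the three semantics of \citet{BV26}.

\begin{definition}[RGNN]
An \emph{RGNN} of dimension $d$ consists of functions $\In:X\to\Real^d$ and $\Out:\Real^d\to\Bool$, an aggregation function $\AGG$ from finite multisets over $\Real^d$ to $\Real^d$, and a combination function $\CMB:\Real^d\times\Real^d\to\Real^d$. Its \emph{run} on $G$ is given by $H_0(v)=\In(\lambda(v))$ and
\[
 H_{t+1}(v)=\CMB\bigl(H_t(v),\AGG\mset{H_t(u)\mid u\in\nbr(v)}\bigr).
\]
\end{definition}

\begin{definition}[Semantics]
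With respect to a class of graphs, an RGNN is
\begin{itemize}
\item \emph{converging} if every run has a time $t$ with $H_{t+1}=H_t$;
\item \emph{output-converging} if in every run $\Out\circ H_t$ is eventually constant;
\item \emph{halting}, for a given $\Hlt:\Real^d\to\Bool$, if every run has a time $t$ at which $\Hlt(H_t(v))=1$ for all $v$.
\end{itemize}
In the first two cases, the network expresses the classifier given by the eventual value of $\Out\circ H_t$. In the third case, $\Out\circ H_t$ is read at the first such time $t$.
\end{definition}

By induction on $t$, vertices related by a graded bisimulation have equal feature vectors at all times. Hence converging and output-converging RGNNs express only invariant classifiers.

An RGNN is \emph{simple} if $\AGG$ is summation, $\CMB$ is a feedforward ReLU network, and $\Out$ (and $\Hlt$, if present) checks whether the value of such a network is nonnegative. We call it \emph{Boolean} if it is simple, its weights are integers, and all feature vectors in all runs belong to $\{0,1\}^d$.

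\begin{definition}[Finite-state RGNN]\label{def:finite}
An RGNN is \emph{finite-state} if the set $Q$ of feature vectors that occur in its runs is finite. It is \emph{graded}, respectively \emph{linear}, if moreover for all $q,q'\in Q$ the condition $\CMB(q,\AGG(M))=q'$ on $M\in\Nat^Q$ is a test of that kind.
\end{definition}

The two kinds cover the two usual ways of bounding precision. A floating-point RGNN in the sense of \citet{Ahvonen24} has finitely many feature vectors, and its aggregation ignores multiplicities beyond a constant. It is therefore graded. A finite-state simple RGNN with rational parameters sums exactly, however large the degree. It is linear, because a ReLU network with rational weights is affine, with rational coefficients, on each of finitely many rational polyhedra.

\paragraph{Automata.}
We describe networks as automata. An \emph{automaton} has a finite state set $Q$, a map $\mathrm{in}:X\to Q$, a transition function $\delta:Q\times\Nat^Q\to Q$ and a map $\mathrm{out}:Q\to\Bool$. In each step, every vertex applies $\delta$ to its own state and the multiset of states of its neighbours. The automaton is of a given kind if each condition $\delta(q,M)=q'$ is a test of that kind. The three semantics apply to automata as they do to RGNNs.

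\begin{lemma}\label{lem:realise}
For every automaton there is a Boolean RGNN of the same kind whose run on every graph is the one-hot encoding of the automaton's run, with the same outputs. Every set of states can be recognised by a simple halting classifier.
\end{lemma}
\begin{proof}
The sum of the one-hot vectors of the neighbours is the vector $M$ of multiplicities. For integers $z$ and $k$, the number $\ReLU(z-k+1)-\ReLU(z-k)$ is $1$ if $z\ge k$ and $0$ otherwise. On $\{0,1\}$, negation is $1-x$ and conjunction is $\ReLU(x+y-1)$. So a ReLU network with integer weights computes, for each $q'$, the disjunction over $q$ of ``the own state is $q$ and $\delta(q,M)=q'$''. Finally, a one-hot vector $x$ encodes a state in $P$ iff $\sum_{q\in P}x_q-1\ge0$.
\end{proof}

For a graded automaton, the multiplicities may be capped before they are summed. All intermediate values are then bounded integers, so the network runs without rounding in a fixed floating-point format.

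\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:main}
Over undirected graphs, the following are equivalent for a vertex classifier $f$.
\begin{enumerate}
\item $f$ is definable in \pGML.
\item A graded Boolean converging RGNN expresses $f$.
\item A graded converging RGNN expresses $f$.
\item A graded output-converging RGNN expresses $f$.
\item $f$ is invariant, and a graded halting RGNN expresses $f$.
\end{enumerate}
The same holds with \pLML{} in place of \pGML{} and ``linear'' in place of ``graded''.
\end{theorem}

By the remarks after Definition~\ref{def:finite} and Lemma~\ref{lem:realise}, \pGML{} is thus the logic of converging floating-point RGNNs, and \pLML{} is the logic of finite-state simple converging RGNNs with rational parameters. The theorem rests on two translations, given in Sections~\ref{sec:to-logic} and~\ref{sec:to-conv}.

\begin{proposition}\label{prop:to-logic}
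Over undirected graphs, every classifier expressed by a graded output-converging RGNN, and every invariant classifier expressed by a graded halting RGNN, is definable in \pGML. For linear RGNNs, these classifiers are definable in \pLML.
\end{proposition}

\begin{proposition}\label{prop:to-conv}
Over undirected graphs, every classifier definable in \pGML{} is expressed by a graded converging automaton, and every classifier definable in \pLML{} by a linear one.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:to-conv} and Lemma~\ref{lem:realise} give $(1)\Rightarrow(2)$, and $(2)\Rightarrow(3)\Rightarrow(4)$ holds by definition. Proposition~\ref{prop:to-logic} gives $(4)\Rightarrow(1)$ and $(5)\Rightarrow(1)$. For $(1)\Rightarrow(5)$, take the automaton of Proposition~\ref{prop:to-conv}, whose classifier is invariant. Let each vertex also store its previous state, initially undefined, and signal halting when the two agree. All vertices signal halting exactly when a fixed point has been reached. Now apply Lemma~\ref{lem:realise}.
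\end{proof}

The proofs also yield a bound on the number of iterations, and a normal form for the logic.

\begin{corollary}\label{cor:mu}
Every \muGML{} formula is expressed, over undirected graphs, by a graded Boolean converging RGNN. If fixed points are nested to depth $k$, the network converges within $O(n^{k+3})$ iterations on graphs with $n$ vertices.
\end{corollary}

\begin{corollary}\label{cor:normal}
Over undirected graphs, every closed formula of \pGML{} or \pLML{} is equivalent to a formula of the same logic with a single $\pfp$ operator, whose stages always reach a fixed point.
\end{corollary}

To state the result for directed graphs, define the \emph{precision} $p(n)$ of an RGNN as the binary logarithm of the number of distinct feature vectors that occur in its runs on graphs with at most $n$ vertices. If these vectors consist of $d$ numbers of $b$ bits each, then $p(n)\le db$.

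\begin{theorem}\label{thm:directed}
Over directed graphs there is an invariant classifier $f$ such that:
\begin{enumerate}
\item $f$ is expressed by a graded Boolean halting RGNN, and by a graded Boolean output-converging RGNN;
\item every converging RGNN that expresses $f$, whatever its aggregation and combination functions, has
\[
 p(n)\ \ge\ \tfrac12\bigl(n-1-\log_2(n+1)\bigr)\quad\text{for all } n\ge2 .
\]
\end{enumerate}
\end{theorem}

\section{From Networks to Logic}\label{sec:to-logic}

We start with the easier translation, which represents a run by the stages of one fixed-point operator.

\begin{proof}[Proof of Proposition~\ref{prop:to-logic}]
Let $Q$ be the set of feature vectors of the network, and take a variable $Y_q$ for each $q\in Q$. Let $\tau_{q,q'}$ be the test for $\CMB(q,\AGG(M))=q'$, written as a formula. In the linear case, $M(p)$ becomes $\#Y_p$. In the graded case, $\sum_{p\in P}M(p)$ becomes $\#\bigvee_{p\in P}Y_p$. Put
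\[
 \theta_{q'}:=\Bigl(\bigwedge_{q}\neg Y_q\wedge\!\!\bigvee_{\In(a)=q'}\!\!P_a\Bigr)\vee\bigvee_q\bigl(Y_q\wedge\tau_{q,q'}\bigr).
\]
If each $Y_q$ is updated by $\theta_q$, induction on $t$ gives $Y_q^{t+1}=\{v\mid H_t(v)=q\}$. Add a variable $Y_{\mathrm{out}}$, updated by $\bigvee_{\Out(q)=1}Y_q$. If the network is output-converging, the $Y_{\mathrm{out}}$-component of the partial fixed point defines its classifier.

Now let $\cH$ be a halting network with an invariant classifier. The formula
\[
 \mathsf{E}\psi:=[\pfp\,Z.\ \psi\vee\langle\#Z\ge1\rangle]_1,
\]
with $Z$ fresh, says that $\psi$ holds somewhere in the current component. Let $\sigma:=\neg\mathsf{E}\neg\bigvee_{\Hlt(q)=1}Y_q$, and update $Y_q$ by $(\sigma\wedge Y_q)\vee(\neg\sigma\wedge\theta_q)$ instead. On a component $\Gamma$ of $G$, the stages follow the run until all vertices of $\Gamma$ signal halting, and stay constant afterwards. Hence the formula gives $v\in\Gamma$ the value $\cH(\Gamma)(v)$. The identity on $\Gamma$ is a graded bisimulation between $\Gamma$ and $G$, so this value equals $\cH(G)(v)$.
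\end{proof}

For a converging network, the first formula has one $\pfp$ operator and its stages reach a fixed point. So Corollary~\ref{cor:normal} follows once Proposition~\ref{prop:to-conv} is proved.

\section{From Logic to Converging}\label{sec:to-conv}

Both formulas and automata treat the components of an undirected graph independently. Throughout this section, $G$ is therefore a connected undirected graph with $n$ vertices.

\subsection{The Termination Problem}

A central controller could evaluate a formula with a few bits per vertex. It would compute the stages of an inner fixed point, ask whether any vertex has changed, and only then continue with the outer iteration. In a network nobody can ask this question. A single designated vertex could poll the graph, but vertices are anonymous and a unique leader cannot in general be elected.

We proceed in three steps. Section~\ref{sec:global} compiles formulas into automata that have access to one global bit. Section~\ref{sec:polls} computes this bit from an arbitrary nonempty set of leaders. The computation either succeeds or causes some, but not all, of the leaders to resign. Section~\ref{sec:construction} restarts the computation after each resignation, without a global clock and with bounded memory.

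\subsection{Global Automata}\label{sec:global}

\begin{definition}[Global automaton]
A \emph{global automaton} $\cA$ is like an automaton, but has two transition functions $\delta_0,\delta_1$, a set $F\subseteq Q$ of \emph{flagged} states and a set $K\subseteq Q$ of \emph{final} states. Its run on $G$ is given by $x_0(v)=\mathrm{in}(\lambda(v))$ and
\[
 x_{j+1}(v)=\delta_{\beta_j}\bigl(x_j(v),\mset{x_j(u)\mid u\in\nbr(v)}\bigr),
\]
where $\beta_j=1$ iff $x_j(v)\in F$ for some vertex $v$. It \emph{stops after $T$ steps} if all states in $x_T$ are final and no earlier state is. Its output is then $\mathrm{out}\circ x_T$. It is of a given kind if both $\delta_0$ and $\delta_1$ are.
\end{definition}

\begin{lemma}\label{lem:compile}
For every closed formula $\varphi$ of \pGML{} (of \pLML) there is a graded (linear) global automaton that stops on every connected undirected graph and outputs the truth values of $\varphi$. If $\varphi$ belongs to \muGML{} and nests fixed points to depth $k$, it stops after $O(n^k)$ steps.
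\end{lemma}
\begin{proof}
Consider programs over finitely many registers, each holding a set of vertices. A program is built by sequencing and by loops ``while $Z\neq\emptyset$ do'' from assignments. An assignment stores in a register the value of an atom $P_a$, of a Boolean combination of registers, or of one modality applied to registers.

By induction on formulas, we construct a terminating program that computes the value of a formula from registers holding its free variables. Only $[\pfp\,\bar Y.\bar\varphi]_i$ needs attention. The programs for $\bar\varphi$ give a routine $\step$ that maps a tuple of sets to the next stage. With fresh registers $\bar A$, $\bar B$ and $R$, we use Floyd's cycle detection:
\begin{align*}
&\bar A:=\step(\bar\emptyset);\quad \bar B:=\step(\bar A);\\
&\text{while }\bar A\ne\bar B\text{ do}\\
&\qquad \bar A:=\step(\bar A);\quad \bar B:=\step(\step(\bar B));\\
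&R:=A_i;\quad \bar B:=\step(\bar A);\\
&\text{while }\bar A\ne\bar B\text{ do}\\
&\qquad R:=R\cap B_i;\quad \bar B:=\step(\bar B).
\end{align*}
The condition $\bar A\ne\bar B$ is the nonemptiness of a union of symmetric differences. The sequence of stages is eventually periodic, so the first loop ends, with $\bar A=\bar Y^t=\bar Y^{2t}$ for some $t\ge1$. This stage lies on the cycle. The second loop intersects the $i$-th components over the cycle, so $R$ is the required set. For a least fixed point, the first loop runs at most $n$ times and the second not at all. This gives the time bound.

To turn the program into a global automaton, let each vertex store its label, its membership in each register, and the program counter. A state is flagged if the program counter is at a test of $Z$ and the vertex belongs to $Z$. It is final if the program has ended. All vertices hold the same program counter at all times. Each modality is a test of the appropriate kind on the states of the neighbours.
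\end{proof}

Proposition~\ref{prop:to-conv} and Corollary~\ref{cor:mu} follow from Lemmas~\ref{lem:realise} and~\ref{lem:compile} and the next proposition, whose proof takes up the rest of the section.

\begin{proposition}\label{prop:global}
For every global automaton $\cA$ with state set $Q$ there is an automaton $\cC$ of the same kind, with $O(|X|\,|Q|^4)$ states, such that the following holds. If $\cA$ stops on $G$ after $T$ steps, then $\cC$ reaches a fixed point on $G$ within $O(n^3(T+1))$ steps, and has the same output as $\cA$.
\end{proposition}

From now on, fix $\cA$ and $G$. Let $x_0,\dots,x_T$ and $\beta_0,\dots,\beta_{T-1}$ be the states and global bits of the run, up to the step $T$ at which it stops.

\subsection{Polls}\label{sec:polls}

Let $S\subseteq V$ be a nonempty set of \emph{leaders}. The \emph{depth} of a vertex is its distance from $S$. If $u$ and $v$ are neighbours and $v$ is one level deeper than $u$, then $u$ is a \emph{parent} of $v$ and $v$ is a \emph{child} of $u$. Every vertex outside $S$ has at least one parent, so following parents always leads to a leader.

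We first define what is to be computed. For every \emph{phase} $s\in\Nat$, each vertex has a \emph{record} $(y_s(v),b_s(v))\in Q\times\Bool$. We start with $y_0=x_0$ and $b_0\equiv0$. Three phases then imitate one step of $\cA$. Below, $\mathrm{ch}(v)$ and $\mathrm{pa}(v)$ are the sets of children and parents of $v$.

\smallskip\noindent\emph{Collect} ($s=3j+1$). Put $y_s=y_{s-1}$ and
\[
 b_s(v)=[\,y_s(v)\in F\,]\vee\bigvee_{u\in\mathrm{ch}(v)}b_s(u).
\]
\emph{Announce} ($s=3j+2$). Put $y_s=y_{s-1}$. For $v\in S$, put $b_s(v)=b_{s-1}(v)$. For $v\notin S$, put
\[
 b_s(v)=\bigvee_{u\in\mathrm{pa}(v)}b_s(u).
\]
\emph{Check} ($s=3j+3$). With $\beta=b_{s-1}(v)$, put
\begin{align*}
 y_s(v)&=\delta_{\beta}\bigl(y_{s-1}(v),\mset{y_{s-1}(u)\mid u\in\nbr(v)}\bigr),\\
 b_s(v)&=\neg\beta\wedge\Bigl(\bigvee_{u\in\nbr(v)}\!\! b_{s-1}(u)\vee\!\!\bigvee_{u\in\mathrm{ch}(v)}\!\! b_s(u)\Bigr).
\end{align*}
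These equations have a unique solution, computed towards the leaders in the collect and check phases and away from them in the announce phase. We call $b_{3j+2}$ the \emph{answer} to the $j$-th poll. It is what each vertex believes $\beta_j$ to be. The bit $b_{3j+3}$ reports that an answer $0$ has been contradicted.

\begin{lemma}\label{lem:polls}
Let $j\le T$, and suppose that $b_{3i+2}$ is constant on $V$ for all $i<j$. Then $y_{3i}=x_i$ and $b_{3i}\equiv0$ for all $i\le j$. If in addition $b_{3j+2}$ is not constant, then $b_{3j+3}(\ell)=1$ for some leader $\ell$.
\end{lemma}
\begin{proof}
The first claim holds for $i=0$. Suppose that it holds for some $i<j$. If $\beta_i=0$, no state in $y_{3i}=x_i$ is flagged, so $b_{3i+1}$ and $b_{3i+2}$ vanish. If $\beta_i=1$, follow parents from a flagged vertex to a leader. Then $b_{3i+1}$ is $1$ along this path, so the leader has answer $1$. In both cases the constant answer equals $\beta_i$. Hence $y_{3i+3}=x_{i+1}$. If the answer is $1$, then $b_{3i+3}\equiv0$ by definition. If it is $0$, the same follows by induction from the deepest level.

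For the second claim, use connectedness to find neighbours $v$ and $u$ with answers $0$ and $1$, respectively. Then $b_{3j+3}(v)=1$. Every parent of a vertex with answer $0$ also has answer $0$. So along a path of parents from $v$ to a leader, $b_{3j+3}$ is $1$ throughout.
\end{proof}

\paragraph{The polling automaton.}
We now describe an automaton $\cP$ that computes the records. Its input labels tell each vertex whether it is a leader. A vertex stores this bit, its depth modulo $3$ (once known), its current phase, and its records for the current and the previous phase.

Leaders know their depth initially. A vertex that does not know its depth waits for a neighbour that does, and adds one. At time $t$, exactly the vertices of depth at most $t$ know their depth. Depths of neighbours differ by at most one, so the residues identify parents and children.

Every vertex starts in phase $0$. A vertex $v$ \emph{stops} in a phase $s$ divisible by $3$ if $y_s(v)\in K$, or if $v\in S$ and $b_s(v)=1$. In the latter case we say that $v$ \emph{resigns}. A vertex in phase $s$ that has not stopped moves to phase $s+1$ if
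\begin{enumerate}
\item it and all its neighbours know their depth;
\item no neighbour is in phase $s-1$; and
\item if $s+1$ is an announce phase, all its parents are in phase $s+1$, and otherwise all its children are.
\end{enumerate}
By the second condition, the phases of neighbours never differ by more than one. So it is enough to store the phase modulo $3$, which also gives its type. A moving vertex can read the record for phase $s$ of every neighbour, and the record for phase $s+1$ of its parents or children, as required. It thus computes its own record for phase $s+1$ correctly.

The automaton $\cP$ has $O(|Q|^2)$ states. By the closure properties of tests, it is of the same kind as $\cA$. Whether a vertex has resigned can be read from its state, and a vertex that has resigned never changes its state again. We need two facts about the run of $\cP$ with leader set $S$.

\begin{lemma}[Survival]\label{lem:survival}
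Some leader never resigns.
\end{lemma}
\begin{proof}
Suppose that all leaders resign, and let $\ell$ do so in the largest phase, say $3j+3$. Unfolding $b_{3j+3}(\ell)=1$ gives a path of children from $\ell$ whose last vertex has a neighbour $u$ with $b_{3j+2}(u)=1$. All vertices on the path have reached phase $3j+3$, so $u$ has reached phase $3j+2$. Unfolding $b_{3j+2}(u)=1$ along parents gives a leader $\ell'$ that has reached phase $3j+2$ and has answer $1$. So $\ell'$ has not stopped in any phase up to $3j$. Moreover $b_{3j+3}(\ell')=0$, so it does not resign in phase $3j+3$. This contradicts the choice of $\ell$.
\end{proof}

\begin{lemma}[Progress]\label{lem:progress}
Let $\tau:=n(3T+1)$. By time $\tau$, either some leader has resigned, or $\cP$ is at a fixed point in which no leader has resigned and the current record of each vertex $v$ contains $x_T(v)$.
\end{lemma}
\begin{proof}
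If some answer $b_{3j+2}$ with $j<T$ is not constant, take the least such $j$ and put $s^*:=3j+3$. Otherwise put $s^*:=3T$. In both cases $s^*\le3T$. By Lemma~\ref{lem:polls}, and because no state before $x_T$ is final, no vertex stops in a phase below $s^*$.

At time $n$ all depths are known. Consider a later time at which the least phase $s$ of any vertex is below $s^*$. Among the vertices in phase $s$, choose one of least depth if $s+1$ is an announce phase, and one of greatest depth otherwise. This vertex satisfies all three conditions, so it moves. There are at most $ns^*$ moves out of phases below $s^*$. Hence every vertex has reached phase $s^*$ by time $n+ns^*\le\tau$.

In the first case, a leader resigns in phase $s^*$ by Lemma~\ref{lem:polls}. In the second case, $y_{s^*}=x_T$ and $b_{s^*}\equiv0$, so all vertices stop in phase $s^*$ and none resigns.
\end{proof}

\subsection{Construction}\label{sec:construction}

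The automaton $\cC$ runs $\cP$ repeatedly, and we call each attempt an \emph{epoch}. News of a resignation takes time to spread, so vertices begin an epoch at different moments. The depth computation in $\cP$ assumes a simultaneous start. We restore it by running $\cP$ on a logical clock that ticks only when necessary, following the traffic-light idea of \citet{BV26}.

A state of $\cC$ consists of the input label, a leader bit, an epoch $e$, a clock $r$, and a \emph{current} and a \emph{previous snapshot}, both states of $\cP$. For now, $e$ and $r$ are natural numbers. To \emph{enter} an epoch, a vertex sets $r:=0$ and sets both snapshots to the initial state of $\cP$ for its label and leader bit. Initially, every vertex has leader bit $1$ and enters epoch $0$.

In each step, a vertex with epoch $e$ and clock $r$ applies the first rule that fits.
\begin{description}
\item[R1.] If its current snapshot is a state that has resigned, it clears its leader bit and enters epoch $e+1$.
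\item[R2.] If some neighbour is in epoch $e+1$, it enters epoch $e+1$.
\item[R3.] If some neighbour is in epoch $e-1$, or in epoch $e$ with clock $r-1$, it does nothing.
\item[R4.] It takes the previous snapshot of each neighbour with clock $r+1$ and the current snapshot of every other neighbour. From this multiset and its own current snapshot, it computes the next state $z$ of $\cP$. If $z$ differs from its current snapshot, or if some neighbour has clock $r+1$, it \emph{ticks}: the current snapshot becomes the previous one, $z$ becomes the current one, and $r$ increases by one. Otherwise it does nothing.
\end{description}
The output of a vertex is the value of $\mathrm{out}$ on the state of $\cA$ in the current record of its current snapshot.

\subsection{Correctness}

The argument has three parts. We show that each epoch simulates a run of $\cP$, that there are few epochs, and that each epoch either ends or converges to the right answer.

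Epochs increase in steps of one, and a vertex with a neighbour one epoch ahead always advances, by R1 or R2. We show below that neighbours are never more than one epoch apart. So if some vertex enters epoch $e$, then all vertices have entered it $n$ steps later. For such an epoch, let $S_e$ be the set of vertices that enter it with leader bit $1$. Let $P^e_0,P^e_1,\dots$ be the run of $\cP$ on $G$ with leader set $S_e$.

\begin{lemma}[Coherence]\label{lem:coherence}
At all times:
\begin{enumerate}
\item the epochs of neighbours differ by at most one;
\item the clocks of neighbours in the same epoch differ by at most one; and
\item if $v$ has epoch $e$ and clock $r$, its current snapshot is $P^e_r(v)$, and for $r>0$ its previous snapshot is $P^e_{r-1}(v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove the statements in order, each by induction on time.
\begin{enumerate}
\item If two neighbours are one epoch apart, the one behind advances in the next step, and the other advances by at most one. If they are in the same epoch, each advances by at most one.
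\item A vertex does not tick while it has a neighbour in an earlier epoch. So when two neighbours first share an epoch, both clocks are $0$. From then on, R3 prevents a vertex from ticking while the other has a smaller clock.
\item This holds when $v$ enters the epoch, by the definition of $S_e$. When $v$ ticks, all its neighbours are in epoch $e$ with clock $r$ or $r+1$. So R4 selects $P^e_r(u)$ from each neighbour $u$, and $z=P^e_{r+1}(v)$.\qedhere
\end{enumerate}
\end{proof}

By the first two items, the rules can be evaluated from the residues of epochs and clocks modulo $3$. Storing only these residues makes $\cC$ an automaton with $O(|X|\,|Q|^4)$ states. Its transitions check whether some neighbour has a state in a given set, and apply the tests of $\cP$ to an image of the multiset of neighbouring states. So $\cC$ is of the same kind as $\cA$. In the analysis we keep using the unreduced values.

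\begin{lemma}[Epochs]\label{lem:epochs}
If epoch $e+1$ is entered, then $\emptyset\ne S_{e+1}\subsetneq S_e$. In particular, at most $n$ epochs are entered.
\end{lemma}
\begin{proof}
We have $S_0=V$. Assume inductively that $S_e\neq\emptyset$. The set $S_{e+1}$ consists of the vertices of $S_e$ that do not leave epoch $e$ by R1. A vertex that is first to enter epoch $e+1$ must use R1, and only members of $S_e$ can resign in $P^e$. So the inclusion is strict. By Lemma~\ref{lem:survival}, some vertex of $S_e$ never resigns in $P^e$. By Lemma~\ref{lem:coherence}, it does not use R1 in epoch $e$, so it belongs to $S_{e+1}$.
\end{proof}

\begin{lemma}[Convergence]\label{lem:convergence}
Within $n+n(\tau+n)+1$ steps after epoch $e$ is first entered, either epoch $e+1$ is entered, or $\cC$ is at a fixed point with the output of $\cA$.
\end{lemma}
\begin{proof}
Suppose that epoch $e+1$ is not entered in this period. After $n$ steps, all vertices are in epoch $e$. We claim that no clock exceeds $\tau+n$, and distinguish the two cases of Lemma~\ref{lem:progress} for the run $P^e$.

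If some vertex $w$ has resigned in $P^e_\tau$, then the clock of $w$ cannot pass $\tau$, since R1 would apply first. The claim follows from connectedness and Lemma~\ref{lem:coherence}. Otherwise $P^e_\tau$ is a fixed point. A vertex that is first to reach clock $\tau+1$ would have ticked with no neighbour ahead and no change of snapshot, which R4 excludes.

So there are at most $n(\tau+n)$ ticks, and in some step of the period nothing changes. At this fixed point R1 applies nowhere. Let $v$ be a vertex with the least clock, say $r$. Rules R1--R3 do not apply to $v$, and $v$ does not tick. Hence no neighbour of $v$ has clock $r+1$, and $P^e_{r+1}(v)=P^e_r(v)$. The neighbours of $v$ therefore also have the least clock, and by connectedness all vertices do.

Thus $P^e_r$ is a fixed point of $\cP$ in which no leader has resigned. Resignation is permanent, so no leader ever resigns in $P^e$. By Lemma~\ref{lem:progress}, the current record of each vertex $v$ in $P^e_r$ contains $x_T(v)$. So $\cC$ outputs $\mathrm{out}(x_T(v))$ at $v$.
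\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:global}]
The kind and size of $\cC$ were established after Lemma~\ref{lem:coherence}. By Lemma~\ref{lem:epochs} there are at most $n$ epochs. Applying Lemma~\ref{lem:convergence} to each of them shows that $\cC$ reaches a fixed point with the output of $\cA$ within $n(n+n(\tau+n)+1)=O(n^3(T+1))$ steps.
\end{proof}

\section{Directed Graphs}\label{sec:directed}

In a directed graph, a vertex receives nothing from the vertices that depend on it. A converging network must therefore let it fall silent after a time that is determined by its descendants alone. A halting network can let it transmit for as long as its ancestors need. We turn this difference into a proof of Theorem~\ref{thm:directed}.

Let $X=\{0,1\}$, and call a vertex without neighbours a \emph{sink}. For a word $w\in\{0,1\}^m$ with $m\ge1$, let $L_w$ be the path $v_m\to\dots\to v_1\to v_0$ in which $v_i$ has label $w_i$ for $i\geq1$ and $v_0$ has label $0$. We call $v_m$ its \emph{head}. For a nonempty multiset $N$ of words of length $m$, the tree $D_N$ consists of $N(w)$ copies of each $L_w$ and a root, labelled $0$, with an edge to every head. We say that $N$ is \emph{full} if it contains all words of length $m$.

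\begin{lemma}\label{lem:divider}
There is a graded automaton that is both halting and output-converging on all directed graphs, expresses the same classifier $f$ under both semantics, and accepts the root of $D_N$ iff $N$ is full.
\end{lemma}
\begin{proof}
Vertices send two types of pulses, \emph{clock} and \emph{data}, and send none at time $0$. A vertex \emph{receives} a pulse of a type at time $t$ if it is a sink, or if some neighbour sends such a pulse at time $t$. It numbers the received pulses of each type $0,1,2,\dots$, storing only the parity. To \emph{forward} a pulse is to send it one step later. A sink forwards all pulses. Every other vertex forwards the clock pulses with even numbers, and the data pulses whose number is congruent to its label modulo $2$.

A vertex is initially \emph{idle}. It becomes \emph{busy} after receiving clock pulse $0$, and \emph{done} after receiving clock pulse $1$. It outputs $1$ iff it is done and it received a data pulse at every time from the arrival of clock pulse $0$ up to, but excluding, the arrival of clock pulse $1$. It signals halting iff the time is not $0$ and it is not busy. All of this needs finitely many states and only graded tests.

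A vertex that cannot reach a sink stays idle and outputs $0$. By induction on $h$, a vertex at distance $h$ from the nearest sink receives its first clock pulse at time $h$, and receives infinitely many. It is therefore busy at time $h+1$ and eventually done, after which its output is constant. So the automaton is output-converging, and eventually all vertices signal halting. If there is a sink, let $h^*$ be the largest finite distance to the nearest sink. Some vertex is busy at each of the times $1,\dots,h^*+1$, and from time $h^*+1$ on no vertex that reaches a sink is idle. Hence all these vertices are done at the halting time, and the two semantics agree. They also agree if there is no sink.

On $L_w$, induction on $i$ shows that $v_i$ sends data pulses exactly at the times
\[
 i+1+\textstyle\sum_{j=1}^{i}w_j2^{j-1}+k\,2^i\qquad(k\in\Nat),
\]
and clock pulses exactly at the times $i+1+k\,2^i$. So the root of $D_N$ receives its first two clock pulses at times $m+1$ and $m+1+2^m$. For $0\le a<2^m$, it receives a data pulse at time $m+1+a$ iff $N$ contains the word that spells $a$ in binary, least significant bit first. It thus accepts iff $N$ is full.
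\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:directed}]
Let $f$ be the classifier of Lemma~\ref{lem:divider}. The first claim follows from Lemma~\ref{lem:realise}, and $f$ is invariant because an output-converging RGNN expresses it.

Let a converging RGNN express $f$, and fix $m\ge1$. Let $Q_m$ be the set of feature vectors in its runs on the paths $L_w$ with $w\in\{0,1\}^m$, and let $s=|Q_m|\le2^{p(m+1)}$. The feature vector of $v_0$ evolves by iterating a single map. It stays in $Q_m$ and is eventually constant, so it is constant from time $s$ on. Once $v_{i-1}$ is constant, the same argument applies to $v_i$. Hence every head is constant from time $t^*:=(m+1)s$ on.

For an integer vector $N$ indexed by $\{0,1\}^m$, a time $t\le t^*$ and $q\in Q_m$, let $\Lambda(N)(q,t)$ be the sum of $N(w)$ over the words $w$ for which the head of $L_w$ has feature vector $q$ at time $t$. The map $\Lambda$ is linear. Each path behaves in $D_N$ as it does on its own, so $\Lambda(N)$ determines the multiset that the root sees at every time. It therefore determines the output at the root.

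Suppose that $s(t^*+1)<2^m$. Then $\Lambda(z)=0$ for some nonzero integer vector $z$, and we may assume that $z(w_0)<0$ for some word $w_0$. Put $N(w_0):=-z(w_0)$, and $N(w):=|z(w)|+1$ for $w\ne w_0$. Then $N$ is full, whereas $N+z$ is a nonempty multiset that omits $w_0$. But $\Lambda(N)=\Lambda(N+z)$, so the network gives the roots of $D_N$ and $D_{N+z}$ the same output, a contradiction.

Hence $2^m\le s(t^*+1)\le(m+2)s^2$. Taking logarithms, with $n=m+1$, gives the bound.
\end{proof}

\section{Related Work}\label{sec:related}

The closest results on RGNNs are those of \citet{Bollen25} and \citet{BV26}, described in Section~\ref{sec:intro}. The simulation of \citet{BV26} removes one global test, namely the one that ends the computation. That test can be postponed safely, since a vertex that pauses too early can simply resume. Proposition~\ref{prop:global} removes global tests on which the computation branches, arbitrarily often. A premature answer then corrupts all later steps, which is why we need leaders and restarts.

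\citet{Ahvonen24} characterise floating-point RGNNs by the graded modal substitution calculus, under a semantics in which a vertex is accepted if it ever visits an accepting state. That semantics cannot express that no red vertex is reachable. \citet{Pflueger24} accept a vertex if its output is eventually always true, without requiring convergence. For graded and linear RGNNs, both semantics are definable by the first formula in Section~\ref{sec:to-logic}; for the former, let $Y_{\mathrm{out}}$ accumulate. So by Theorem~\ref{thm:main}, converging networks subsume both over undirected graphs. \citet{Ahvonen25} consider fixed-point acceptance and construct finite automata for MSO properties of trees. \citet{Bonet26} studies RGNNs with set-based aggregation. \citet{RG25} prove a universality theorem for RGNNs that have growing precision and are given the size of the graph.

On the side of logic, the correspondence between partial fixed points and while-programs goes back to \citet{AV91}. \citet{DGK04} study modal logic with inflationary fixed points, which is a fragment of \pGML. Modalities with linear inequalities were connected to GNNs of fixed depth by \citet{Nunn24} and \citet{Benedikt24}.

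Our protocol combines standard tools of distributed computing: echo waves \citep{Chang82} and synchronisers \citep{Awerbuch85}. The idea of letting several leaders work until an inconsistency appears, and then restarting with fewer, is used by \citet{Czerner21} to decide majority with anonymous finite automata on graphs of bounded degree. Our version needs no bound on the degree, simulates arbitrary computations with global queries, and ends in an exact fixed point.

\section{Discussion}\label{sec:discussion}

For finite-state RGNNs on undirected graphs, the choice between converging, output-converging and invariant halting makes no difference, and all three are captured by modal logic with partial fixed points. Being converging is a condition on all inputs, but the logic has a plain syntax in which every closed formula denotes a converging network. Since the characterisation is not relative to MSO, it also accounts for classifiers outside MSO. An example is the comparison of the numbers of red and green neighbours, which \pLML{} expresses directly.

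The guarantee is eventual. Before the last epoch, a vertex may stop and display a wrong output, and it cannot know that no restart will follow. This is unavoidable, since a vertex that is far from every red vertex cannot distinguish its graph, in bounded time, from a suitable graph without red vertices. We have made no attempt to optimise the number of iterations, or the dimension, which the one-hot encoding makes large.

On directed graphs, Theorem~\ref{thm:directed} separates the semantics for all sublinear precisions. The first translation in Section~\ref{sec:to-logic} does not use undirectedness, so the separating classifier is definable in \pGML, and Theorem~\ref{thm:main} fails there. The lower bound says nothing about networks of larger precision. It also uses only trees, on which every \muGML{} formula can be evaluated bottom-up with finitely many states. Whether finite-state converging RGNNs express all of \muGML{} on directed graphs remains open.

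\end{document}
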